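# The Oracle Property of Penalized Density Power Divergence Regression up to Linear Sparsity, without Local Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust variable selection by the penalized minimum density power divergence estimator, with the intercept and the error variance estimated jointly. Its oracle property is known when the number $s$ of active predictors is negligible relative to the sample size $n$. For Gaussian predictors, we prove it for all $s\le\bar\kappa n$, where $\bar\kappa<1$ is arbitrary, provided that $s\log(ep/s)=O(n)$ and $\log p=o(n)$. The nonzero coefficients may be of order $\sqrt{\log(p\vee n)/n}$, and the errors need no moments, density or symmetry. The proof uses no local convexity of the sample loss and no stability condition. It bounds the Gaussian width of the set of all near-minimizers instead. When $s/n$ is below a positive constant, we also obtain explicit joint limit laws for the coefficients and the variance. For normal errors, the classical law of the variance estimator fails from $s\asymp\sqrt n$ onwards.

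**MSC2020 subject classifications:** 62J07, 62F35, 62E20.

## 1 Introduction

We consider the selection of variables in a linear model whose errors may contain outliers and whose active predictors are numerous. A selection method has the oracle property if it behaves like the fit that knows the active set (Fan and Li, 2001). Bounded losses give strong protection against outliers, but they are not convex, and this makes their oracle property difficult to establish in large models.

The density power divergence (DPD) of Basu et al. (1998) leads to such a loss. Ghosh and Basu (2013) studied the minimum DPD estimator (MDPDE) in regression, and Mandal and Ghosh (2019) added a penalty. Their Theorem 1 states sparsity, normality of the active coefficients, normality of the variance estimator and asymptotic independence, for a fixed number $p$ of predictors. Ghosh and Majumdar (2020) and Ghosh, Jaenada and Pardo (2020) allow $p\gg n$. Loh (2017) treats general nonconvex robust losses, and Gauss and Nagler (2024) treat penalized estimating equations. These oracle theorems have $s=o(n)$, and they rely on positive curvature near the true parameter.

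A separate literature lets the dimension be proportional to $n$. For convex losses it gives limiting risks and normality of contrasts (El Karoui et al., 2013; Donoho and Montanari, 2016; Bellec, Shen and Zhang, 2022; Louart, 2026). For nonconvex losses, Vilucchio et al. (2025) obtain first-order limits under weak convexity and a stability condition, and Montanari and Saeed (2026) give conditions under which the landscape is trivial. See also Liu, Adhikari and Pandit (2026). To our knowledge, exact selection and the fluctuations of a jointly estimated scale are not treated there.

Our main result is the oracle property of the penalized MDPDE for every sparsity from $s=1$ to $s=\bar\kappa n$. This includes a range in which the curvature and weak convexity conditions just mentioned are false. The cost is that we assume Gaussian predictors, whereas the earlier DPD results permit fixed designs.

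The proofs use several known ideas. Rotational invariance is used as in El Karoui et al. (2013). Studying near-optimal points by perturbing a Gaussian environment comes from Chatterjee (2014) and Ding, Eldan and Zhai (2015). Random rounding is Maurey's method (Pisier, 1981). For the explicit limit laws we use Gaussian integration by parts (Stein, 1981; Nourdin and Peccati, 2012; Bellec and Zhang, 2021) and the corrected residuals of Bellec and Shen (2022).

Section 2 describes the model and Section 3 defines the estimator. Section 4 contains the results, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Classical Penalized Regression

Consider the model
$$
y_i=x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,
$$
where $x_i\in\mathbb R^p$ has covariance matrix $\Sigma$. The errors need not be centered, so their location plays the role of the intercept. Put
$$
\mathcal A=\{j:\beta_j^*\ne0\},\quad s=|\mathcal A|,\quad \beta_{\min}=\min_{j\in\mathcal A}|\beta^*_j|,\quad \omega=\sqrt{\log(p\vee n)/n}.
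$$
The design matrix is $X$. For a set $S$ of predictors, $X_S$, $\beta_S$ and $\Sigma_S$ are the corresponding columns, coordinates and principal submatrix. We write $\|\cdot\|$ for the Euclidean and operator norms.

The classical method adds $\sum_jP_\lambda(|\beta_j|)$ to the squared error loss. We consider nondecreasing penalties with $P_\lambda(0)=0$ such that, for a fixed $a\ge1$,
$$
P_\lambda(t)\ge a^{-1}\lambda\min(t,\lambda)\quad(t\ge0),\qquad
P_\lambda(t)=P_\lambda(a\lambda)\le a\lambda^2\quad(t\ge a\lambda).\tag{1}
$$
This class contains SCAD (Fan and Li, 2001), MCP (Zhang, 2010), the capped $L_1$ penalty and the $L_0$ penalty. It does not contain the LASSO, which shrinks large coefficients and so does not reproduce the oracle fit.

## 3 Proposed Robust Penalized Regression

Fix $\alpha>0$, and let $\theta=(\mu,\sigma^2)$ consist of the intercept and the variance. Up to a positive factor and an additive constant, the DPD loss of a residual $r$ under the normal working model is
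$$
\ell(r;\theta)=\sigma^{-\alpha}\Big\{(1+\alpha)^{-3/2}-\alpha^{-1}e^{-\alpha(r-\mu)^2/(2\sigma^2)}\Big\}.
$$
Write $\psi=\partial_r\ell$ and $D=\partial_r^2\ell$. The objective of Mandal and Ghosh (2019) is
$$
Q(\beta,\theta)=L(\beta,\theta)+\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad
L(\beta,\theta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^T\beta;\theta).
$$

Two restrictions on the parameter space are needed in large models. First, $Q$ is unbounded below as $\sigma\to0$ if more than $\alpha(1+\alpha)^{-3/2}n$ observations can be interpolated. We therefore take $\theta\in\Theta=\mathbb R\times[\sigma_-^2,\sigma_+^2]$, with any fixed $0<\sigma_-<\sigma_+$. Second, $L$ is then bounded, so the empty model has a smaller objective than the oracle fit when $s\lambda^2\to\infty$. We therefore search in a large ball around a rough pilot estimator.

Let $\bar s\le p$ be an upper bound for $s$. The pilot $\tilde\beta$ minimizes $\sum_i|y_i-\mu-x_i^T\beta|$ over $\mu$ and over $\|\beta\|_0\le\bar s$. For $\bar s=p$ it is the ordinary least absolute deviation (LAD) estimator. It need not be consistent or select the right variables.

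The **penalized MDPDE** $(\hat\beta,\hat\theta)$ is the global minimizer of $Q$ over $\{\|\beta-\tilde\beta\|\le R\}\times\Theta$. The **oracle MDPDE** is the global minimizer of $L$ over $\{\beta_{\mathcal A^c}=0\}\times\Theta$, with no restriction on $\beta_{\mathcal A}$. Ties are broken by taking the lexicographically smallest $(\theta,y-X\beta)$.

## 4 Asymptotic Distribution of the MDPDE

The quantities $p,s,\bar s,\Sigma,\beta^*,\lambda$ and $R$ may depend on $n$. We use the following conditions.

- **(C1)** The $x_i$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.
- **(C2)** The $\epsilon_i$ are i.i.d. and independent of $X$. Their law is fixed and is not a point mass.
- **(C3)** $1\le s\le\bar s\le\bar\kappa n$ for some $\bar\kappa<1$. Also $\bar s\log(ep/\bar s)=O(n)$ and $\log p=o(n)$.
- **(C4)** Either $\liminf s/n>0$, or $ED(\epsilon;\theta)>0$ at every minimizer of $E\ell(\epsilon;\theta)$ over $\Theta$.

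If $p=O(n)$, the last two requirements in (C3) hold automatically.

Condition (C4) holds for every error law if $\alpha\le1$ and $\sigma_+$ is large enough. Indeed, $E\ell<0$ at some fixed $\sigma$, while $\ell\ge-\sigma^{-\alpha}/\alpha$, so every minimizer has $\sigma<\sigma_+$. There $\partial_\sigma E\ell\ge0$. With $e=(\epsilon-\mu)/\sigma$, this gives
$$
\sigma^{\alpha+2}ED=E(1-\alpha e^2)\exp(-\alpha e^2/2)\ge E(1-e^2)\exp(-\alpha e^2/2)\ge\alpha(1+\alpha)^{-3/2}.
$$

**Theorem 1.** *Assume (1) and (C1)–(C4). There are constants $R_0,K,C\ge1$ such that the following hold whenever*
$$
R\ge R_0,\qquad\lambda\ge K\omega,\qquad\beta_{\min}\ge KR\lambda .
$$

1. *Sparsity: With probability tending to one, the penalized problem and the oracle problem have the same nonempty set of global minimizers, the support of $\hat\beta$ is $\mathcal A$, and $\|\hat\beta-\beta^*\|_\infty\le C\omega$.*

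2. *Asymptotic normality: Let $\hat v=(n/s)\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2$. With probability tending to one, $0<\hat v\le C(1+s^{-1}\log n)$. If $s\to\infty$, then for any deterministic nonzero $b\in\mathbb R^s$,*
$$
\frac{\sqrt n\,b^T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})}{(\hat v\;b^T\Sigma_{\mathcal A}^{-1}b)^{1/2}}\ \xrightarrow{d}\ N(0,1).\tag{2}
$$

3. *Independence: The joint law of the left side of (2) and $(\hat\theta,\hat v)$ is within $o(1)$ of a product law in total variation.*

*If $s\lambda^2\le1/K$, the conclusions also hold for $R=\infty$, under $\lambda\ge K\omega$ and $\beta_{\min}\ge K\lambda$.*

For fixed $R$ and $\lambda\asymp\omega$, the theorem needs only $\beta_{\min}\gtrsim\omega$. For normal errors, every method needs $\beta_{\min}\gtrsim\sqrt{\log(p-s)/n}$ (Wainwright, 2009). The order is thus optimal when $\log(p-s)\asymp\log(p\vee n)$. The bound $\bar\kappa<1$ cannot be raised above one, since the active model is then not identifiable from the sample.

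The theorem covers cases in which the usual hypotheses fail. If $s$ exceeds the number of observations with $D(\epsilon_i;\theta)\ge0$, some direction in the active model is orthogonal to all their $x_i$. The sample loss has negative curvature at $\beta^*$ in that direction, so restricted strong convexity fails.

Weak convexity, as in Vilucchio et al. (2025), is also unavailable for large $s/n$. For an unpenalized fit with $s/n\to\kappa$, it requires a number $\tau$ with $1+\tau D>0$ on the whole line and $E\{\tau D/(1+\tau D)\}=\kappa$ under the limiting residual law. Since $\inf D/\sup D=-2e^{-3/2}$, this forces $\kappa<(1+2e^{-3/2})^{-1}<0.7$, whatever the errors.

The normalizer $\hat v$ is random and unobserved. Confidence intervals can nevertheless be obtained from artificial predictors, a device used for tuning by Wu, Boos and Stefanski (2007). Fix $k\ge1$. Refit the unpenalized MDPDE on the selected set $\hat{\mathcal A}$ together with $k$ independent standard normal columns. Let $\check\beta$ be the refitted coefficients, and let $\check m$ be the mean square of the $k$ artificial coefficients.

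**Corollary 1.** *Under the conditions of Theorem 1, for any deterministic $j\in\mathcal A$,*
$$
\frac{\check\beta_j-\beta^*_j}{\big\{\check m\,(n-|\hat{\mathcal A}|)\,[(X_{\hat{\mathcal A}}^TX_{\hat{\mathcal A}})^{-1}]_{jj}\big\}^{1/2}}\ \xrightarrow{d}\ t_k .
$$

### 4.1 Explicit Variances and the Scale Estimator

For explicit limits we add the classical identifiability condition, which implies (C4).

- **(C5)** $E\ell(\epsilon;\theta)$ has a unique minimizer $\theta_0=(\mu_0,\sigma_0^2)$ over $\Theta$. It is an interior point, and the Hessian there is positive definite.

Let $G\sim N(0,1)$ be independent of $\epsilon$. For $\zeta=(\mu,\sigma^2,\tau,q)$ with small $\tau,q\ge0$, let $W$ be the unique solution of
$$
W+\tau\psi(W;\theta)=\epsilon+\sqrt q\,G .
$$
With all functions evaluated at $(W;\theta)$, put
$$
g=\Big(\partial_\mu\ell,\ \partial_{\sigma^2}\ell,\ \frac{\tau D}{1+\tau D},\ (W-\epsilon)\psi\Big)^T,\qquad
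\Psi(\zeta)=Eg,\qquad \nu=E\frac{D}{(1+\tau D)^2}.
$$
Let $e_3=(0,0,1,0)^T$. For small $\kappa\ge0$, the equation $\Psi(\zeta)=\kappa e_3$ has a unique solution $\zeta_\kappa=(\theta_\kappa,\tau_\kappa,q_\kappa)$ near $(\theta_0,0,0)$. At this solution define
$$
J=\partial\Psi/\partial\zeta^T,\qquad\Omega=\operatorname{Var}(g)+\tau\nu\,e_3e_3^T .
$$
Let $\mathcal V_\kappa$ be the upper left $2\times2$ block of $J^{-1}\Omega J^{-T}$. Put $v_\kappa=q_\kappa/\kappa$ for $\kappa>0$, and $v_0=E\psi(\epsilon;\theta_0)^2/\{ED(\epsilon;\theta_0)\}^2$.

**Theorem 2.** *Assume (C5) and the conditions of Theorem 1. There is a $\kappa_0>0$, depending only on $\alpha$, $\Theta$ and the error law, such that the following hold if $s/n\to\kappa\in[0,\kappa_0)$. Bounded $s$ is allowed.*

1. *Asymptotic normality of $\hat\beta_{\mathcal A}$: Statement (2) holds with $v_\kappa$ in place of $\hat v$.*

2. *Asymptotic normality of $(\hat\mu,\hat\sigma^2)$: $\sqrt n(\hat\theta-\theta_{s/n})\xrightarrow{d}N(0,\mathcal V_\kappa)$.*

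3. *Independence: These limits hold jointly and are independent. If the error law is symmetric, $\mathcal V_\kappa$ is diagonal.*

At $\kappa=0$ these are the usual sandwich variances. For normal errors they are the variances in Theorem 1 of Mandal and Ghosh (2019). The centering, however, changes well before $s$ is proportional to $n$.

**Corollary 2.** *In Theorem 2, let the errors be normal with variance $\sigma_0^2\in(\sigma_-^2,\sigma_+^2)$. Then*
$$
\sigma_\kappa^2=\sigma_0^2\{1-b_\alpha\kappa+O(\kappa^2)\},\qquad
b_\alpha=\frac{(1+\alpha)^3(2+4\alpha+7\alpha^2+2\alpha^3)}{(2+\alpha^2)(1+2\alpha)^{5/2}}>0 .
$$
*Hence, for $s=o(n)$, the statistic $\sqrt n(\hat\sigma^2-\sigma_0^2)$ has a centered normal limit if and only if $s=o(\sqrt n)$.*

## 5 Conclusion

With Gaussian predictors, the penalized MDPDE reproduces the oracle fit when the number of active variables is any fixed fraction of $n$ below one. The sample loss may have many near-minimizers. Selection succeeds because all of them have small errors on every small set of coordinates.

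The results concern global minimizers, and we do not claim that these can be computed in polynomial time. A deterministic limit for $\hat v$ and normality of $\hat\sigma^2$ are proved only for $s/n<\kappa_0$. Extending these two statements to the full range of Theorem 1, and treating non-Gaussian designs, are left open.

---

# Supplementary Materials

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and they do not depend on $n$, $\lambda$ or $R$. The function $\ell$ and each of its derivatives are bounded on $\mathbb R\times\Theta$.

We use standard net arguments, Bernstein's and Dudley's inequalities, and Gaussian and spherical concentration (Vershynin, 2018). In particular, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+x$, except with probability $e^{-x^2/2}$. We also use two further results.

**(T1) Talagrand's comparison** (Vershynin, 2018, Sections 8.5–8.6). Let $\mathcal T$ be a bounded subset of a Euclidean space, and let $\mathbf g$ be standard Gaussian in that space. If the increments of a process satisfy $\|Y_A-Y_B\|_{\psi_2}\le C\|A-B\|$ in sub-Gaussian norm, then
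$$
E\sup_{A,B\in\mathcal T}|Y_A-Y_B|\le C'E\sup_{A\in\mathcal T}\langle \mathbf g,A\rangle .
$$

**(T2) Stein's formulae** (Stein, 1981; Bellec and Zhang, 2021). Let $Z$ be standard Gaussian and let $V$ be a Lipschitz vector field. Put $\Lambda(V)=\langle Z,V\rangle-\operatorname{div}V$. For bounded Lipschitz $F$,
$$
E\{F\Lambda(V)\}=E\langle\nabla F,V\rangle,\qquad E\Lambda(V)^2\le E\|V\|^2+E\|\nabla V\|_F^2 .
$$

## Proof of Theorem 1

Put $\kappa_1=(1+\bar\kappa)/2$. In Lemmas 1–4, $Z$ is an $n\times d$ standard Gaussian matrix with rows $z_i$, independent of $\epsilon$, and $d\le\kappa_1n$.

A model $S\supset\mathcal A$ of size $d$ takes this form with $Z=X_S\Sigma_S^{-1/2}$ and $u=\Sigma_S^{1/2}(\beta^*-\beta)_S$. Its residual vector is $\epsilon+Zu$. We write $L(u,\theta;Z)$ for the loss and $\psi=\psi(u,\theta)$ for the vector with entries $\psi(\epsilon_i+z_i^Tu;\theta)$. Define
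$$
F(Z)=\inf_{u,\theta}nL(u,\theta;Z),\qquad
\mathcal E_t=\{(u,\theta):nL(u,\theta;Z)\le F(Z)+t\}.
$$

**Lemma 1.** *Fix $\delta,B,M>0$. Let $b\in\mathbb R^n$, and let $\mathcal K\subset\{\|(u,\mu)\|\le M\}$. Suppose that $P(|b_i+z_i^Tu-\mu|\le x)\le Mx$ for all $i$, all $x>0$ and all points of $\mathcal K$. There is an $\eta=\eta(\delta,B,M)>0$ such that, with probability at least $1-e^{-Bn}$,*
$$
\#\{i:|b_i+z_i^Tu-\mu|\le\eta\}\le d+\delta n\quad\text{for all }(u,\mu)\in\mathcal K .
$$

*Proof.* Except with probability $e^{-2Bn}$, we have $\|(Z,\mathbf1)\|\le C\sqrt n$. Take an $\eta$-net in $\mathcal K$ of size at most $(3M/\eta)^{d+1}$. Moving to the nearest net point changes at most $\delta n/2$ coordinates by more than $C\eta\sqrt{2/\delta}$. A violation therefore gives a net point with at least $d+\delta n/2$ coordinates of size at most $C'\eta$. This has probability at most
$$
(3M/\eta)^{d+1}\,2^n\,(MC'\eta)^{d+\delta n/2}\le (C'')^n\eta^{\delta n/2-1}.
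$$
Choose $\eta$ small. ∎

The lemma applies with $b=0$ and $\mathcal K$ the unit sphere, because the laws $N(-\mu,\|u\|^2)$ then have uniformly bounded densities on $[-1/2,1/2]$. We call this the spherical case.

**Lemma 2.** *Fix $B>0$. There are an event for $Z$ of probability at least $1-2e^{-Bn}$, and an event for $\epsilon$, not depending on $d$, of probability at least $1-e^{-cn}$, on which*
$$
\|\epsilon+Zu-\mu\mathbf1\|_1\le\|\epsilon\|_1\quad\Longrightarrow\quad\|(u,\mu)\|\le C .
$$
*Consequently, $\|\tilde\beta-\beta^*\|\le C$ with probability tending to one.*

*Proof.* Put $w=Zu-\mu\mathbf1$ and $\rho=\|(u,\mu)\|$. The spherical case with $\delta=(1-\kappa_1)/2$ gives $\|w\|_1\ge c_1n\rho$. Also $\|w\|\le C\sqrt n\rho$.

Let $I=\{i:|\epsilon_i|>M\}$. For large $M$, except with probability $e^{-cn}$, the ratio $|I|/n$ is so small that $\|w_I\|_1\le c_1n\rho/4$ by Cauchy–Schwarz. Then
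$$
\|\epsilon+w\|_1-\|\epsilon\|_1\ge\|w\|_1-2\|w_I\|_1-2Mn\ge c_1n\rho/2-2Mn ,
$$
which proves the implication.

For each support of size $\bar s$, the vector $\beta^*-\beta$ lies in a fixed subspace of dimension at most $\bar s+1$. By (C3) there are $e^{O(n)}$ supports. Since $\beta^*$ is feasible for the pilot problem, a union bound with $B$ large proves the last claim. ∎

**Lemma 3.** *There are constants $c_0,R_1>0$ with the following property. For $s\le d\le\kappa_1n$ and $\log n\le t\le c_0n$, with probability at least $1-Ce^{-t}$, we have $\|Z\|\le3\sqrt n$, and every $(u,\theta)\in\mathcal E_t$ satisfies*
$$
\|(u,\mu)\|\le R_1,\qquad\|\psi\|^2\ge cn,\qquad\|u\|^2\le C(d+t)/n .
$$
*In particular, $\mathcal E_t$ is compact and the infimum $F(Z)$ is attained.*

*Proof.* The first two bounds are proved outside events of probability $Ce^{-cn}$.

*First bound.* Call $\exp\{-\alpha(\epsilon_i+z_i^Tu-\mu)^2/(2\sigma^2)\}$ the weight of observation $i$. A vertex solution of the LAD linear program fits at least $d$ observations exactly. It is bounded by Lemma 2. Hence at least $(1+\kappa_1)n/2$ of its centered residuals are bounded by a constant. Its mean weight is therefore at least $d/n+\delta_1$ for every admissible $\sigma$, where $\delta_1>0$ is a constant.

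Now let $\|(u,\mu)\|>R_1$. By the spherical case, at most $d+\delta_1n/6$ indices have $|z_i^Tu-\mu|\le\eta R_1$. If $R_1$ is large, at most $\delta_1n/6$ indices have $|\epsilon_i|>\eta R_1/2$, and all the remaining weights are at most $\delta_1/6$. The mean weight is thus at most $d/n+\delta_1/2$. So the loss exceeds that of the LAD fit, at the same $\sigma$, by at least $\sigma_+^{-\alpha}\delta_1/(2\alpha)$. Take $c_0$ smaller than this number.

*Second bound.* The error law gives positive mass to two disjoint compact intervals, and $\psi(r;\theta)$ vanishes only at $r=\mu$. Hence $\|\psi(0,\theta)\|^2\ge cn$ uniformly in $|\mu|\le R_1$. By Lipschitz continuity, the bound extends to $\|u\|\le\rho_0$ for a small constant $\rho_0$.

For $\|u\|\ge\rho_0$, apply Lemma 1 conditionally on $\epsilon$, with $b=\epsilon$ and $\delta=(1-\kappa_1)/2$. At least $\delta n$ centered residuals exceed $\eta$ in absolute value. At most $\delta n/2$ exceed a large constant. Between these two levels $|\psi|$ is bounded below.

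*Third bound.* Put $\varrho^2=(d+t)/n$. If $\varrho$ exceeds any given positive constant, the first bound suffices. We may thus assume that $\varrho$ is small and that the second alternative in (C4) holds.

Let $\Phi(\rho,\theta)=E\ell(\epsilon+\rho G;\theta)$. The minimizers of $\Phi(0,\cdot)$ form a nonempty compact set $\Theta_0$. For $\rho>0$, $\Phi(\rho,\theta)$ is a Gaussian average over $\mu$ of the nonconstant continuous function $\Phi(0,\cdot)$. So the minimizers of $\Phi$ are exactly $\{0\}\times\Theta_0$. By (C4), in a neighborhood of this set,
$$
\Phi(\rho,\theta)-\Phi(0,\theta)\ge c\rho^2 .
$$

The process $U(u,\theta)=L(u,\theta;Z)-\Phi(\|u\|,\theta)$ is Lipschitz in $\theta$. Its increments in $u$ have sub-Gaussian norm at most $C\|u-u'\|/\sqrt n$. Apply Dudley's tail bound on balls of dyadic radii between $\varrho$ and a constant, for $\theta$ in a $1/n$-net of a bounded set. There are $O(n^2\log n)=O(e^{3t})$ cases. Together with Hoeffding's inequality at $u=0$, this gives
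$$
|U(0,\theta)|\le C\varrho,\qquad|U(u,\theta)-U(0,\theta)|\le C\varrho(\|u\|+\varrho)
$$
uniformly on bounded sets, with probability at least $1-Ce^{-t}$. Hence
$$
\Phi(\|u\|,\theta)\le\min\Phi+C\varrho\quad\text{on }\mathcal E_t.\tag{A.1}
$$
For small $\varrho$, this places $\mathcal E_t$ in the above neighborhood. On $\mathcal E_t$ we also have $L(u,\theta;Z)\le L(0,\theta;Z)+t/n$. Therefore $c\|u\|^2\le C\varrho(\|u\|+\varrho)$. ∎

The next lemma replaces local strong convexity.

**Lemma 4.** *Let $d,t$ be as in Lemma 3, and let $\Pi$ be a fixed orthogonal projection in $\mathbb R^d$ of rank at most $t$. With probability at least $1-Ce^{-t}$,*
$$
\sup_{(u,\theta)\in\mathcal E_t}\|\Pi u\|^2\le Ct/n .
$$

*Proof.* For $t\ge d$ this follows from Lemma 3. Let $t<d$, so that $\|u\|^2\le Cd/n$ on $\mathcal E_t$ on the event of that lemma. Put
$$
h=\sqrt{t/d},\qquad Z_h=\sqrt{1-h^2}\,Z+h\tilde Z,
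$$
where $\tilde Z$ is an independent copy of $Z$. Below, $\mathcal E_t$ and $\psi$ always refer to $Z$.

*Step 1: a perturbation bound.* The $u$-Hessian of $nL$ has norm at most $Cn$. A gradient step from a point of $\mathcal E_t$ cannot lower $nL$ by more than $t$. Hence $\|Z^T\psi\|^2\le Cnt$ on $\mathcal E_t$. If $\|\tilde Z\|\le3\sqrt n$, Taylor's formula gives, throughout $\mathcal E_t$,
$$
\begin{aligned}
F(Z_h)&\le nL(u,\theta;Z)+h\psi^T\tilde Zu+h^2|\psi^TZu|+Ch^2n\|u\|^2\\
&\le F(Z)+h\psi^T\tilde Zu+Ct .
\end{aligned}\tag{A.2}
$$

*Step 2: exchangeability.* Choose one point of $\mathcal E_t$ measurably in $(\epsilon,Z)$. Given $(\epsilon,Z)$, the term $h\psi^T\tilde Zu$ is centered normal with variance at most $Ct$. So (A.2) gives
$$
P\{F(Z_h)-F(Z)>Ct\}\le Ce^{-t}.
$$
Given $\epsilon$, the pair $(Z,Z_h)$ is exchangeable. The same bound therefore holds for $F(Z)-F(Z_h)$. Inserting it in (A.2) shows that
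$$
\sup_{\mathcal E_t}\,(-h\psi^T\tilde Zu)\le Ct
$$
with probability at least $1-Ce^{-t}$.

By Markov's inequality, the conditional median of this supremum is at most $Ct$, outside an $(\epsilon,Z)$-event of probability $Ce^{-t}$. The supremum is $C\sqrt t$-Lipschitz in $\tilde Z$, so its conditional mean is also at most $Ct$. Thus
$$
E_{\tilde Z}\sup_{\mathcal E_t}\langle\tilde Z,\psi u^T\rangle\le C\sqrt{td}.\tag{A.3}
$$

*Step 3: the width of $\mathcal E_t$.* Let $\mathbf g\sim N(0,I_d)$ be independent of everything else. For matrices $A=\psi u^T$, put $Y_A=\|A\mathbf g\|=\|\psi\|\,|u^T\mathbf g|$. Then $|Y_A-Y_B|\le\|(A-B)\mathbf g\|$, which has sub-Gaussian norm at most $C\|A-B\|_F$. Also $EY_A\le C\sqrt d$ for each $A$. By (T1), (A.3) and $\|\psi\|^2\ge cn$,
$$
E_{\mathbf g}\sup_{\mathcal E_t}|u^T\mathbf g|\le C\sqrt{td/n}.\tag{A.4}
$$

*Step 4: rotation.* Replacing $Z$ by $ZO$, with $O$ an independent Haar orthogonal matrix, preserves its law and replaces $u$ by $O^Tu$ in $\mathcal E_t$. It therefore suffices to bound $\sup_{\mathcal E_t}\|\Pi O^Tu\|$ given $(\epsilon,Z)$.

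For a fixed unit vector $v$, the point $Ov$ is uniform on the sphere. The function $\sup_{\mathcal E_t}|u^TOv|$ of this point is $C\sqrt{d/n}$-Lipschitz, and by (A.4) its mean is at most $C\sqrt{t/n}$. By spherical concentration, it exceeds $C'\sqrt{t/n}$ with probability at most $2e^{-3t}$. The unit sphere in the range of $\Pi$ has a $1/2$-net with at most $5^t\le e^{2t}$ points. A union bound completes the proof. ∎

Return to the original coordinates. Let $\hat L_S$ be the minimum loss in model $S$, and put $\Delta=\beta-\beta^*$.

**Lemma 5.** *There are constants $c_2,C_1,C_2>0$ such that, with probability tending to one, for all $\beta\in\mathbb R^p$ and $\theta\in\Theta$,*
$$
L(\beta,\theta)-\hat L_{\mathcal A}+C_2\,\omega\sum_{j\notin\mathcal A}\min(|\beta_j|,\omega)\ \ge\ c_2\min(\|\Delta_{\mathcal M}\|^2,1),\tag{A.5}
$$
*where $\mathcal M=\{j\in\mathcal A:|\Delta_j|\ge C_1\omega\}$.*

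*Proof.* Take an integer $m$ with $1\le m\le c_0/(4\omega^2)$ and a set $I$ of at most $m$ predictors. Apply Lemmas 3 and 4 to the model $\mathcal A\cup I$ with $t=4m\log(p\vee n)$. Its size is at most $s+O(n/\log n)\le\kappa_1n$.

Let $\Pi$ project onto the span of the columns of $\Sigma_{\mathcal A\cup I}^{-1/2}$ indexed by $I$. Then $\|\Delta_I\|\le C\|\Pi u\|$. There are at most $(p\vee n)^{2m}$ sets $I$, so the failure probabilities sum to $o(1)$. Thus, simultaneously for all such $m$ and $I$, we have $\|X_I\|^2\le Cn$ and
$$
\operatorname{supp}\beta\subset\mathcal A\cup I,\quad L(\beta,\theta)\le\hat L_{\mathcal A\cup I}+m\omega^2
\quad\Longrightarrow\quad\|\Delta_I\|^2\le C_3m\omega^2.\tag{A.6}
$$

*Adding inactive variables.* Let $S\subset\mathcal A^c$ have size $k\le c_0/(4\omega^2)$. By (A.6), a minimizer in the model $\mathcal A\cup S$ has $\|\beta_S\|^2\le C_3k\omega^2$. The gradient in the coefficients of this model vanishes there. Setting $\beta_S$ to zero therefore raises the loss by at most $C\|X_S\beta_S\|^2/n$. Hence
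$$
\hat L_{\mathcal A}-\hat L_{\mathcal A\cup S}\le C_4k\omega^2 .
$$
Since $L$ is bounded, this holds for every $k$ after enlarging $C_4$.

*Large errors on active variables.* For any $(\beta,\theta)$, let $S=\operatorname{supp}\beta\setminus\mathcal A$, let $k=|S|$, and put
$$
e=L(\beta,\theta)-\hat L_{\mathcal A}+(C_4+1)k\omega^2 .
$$
Then $e\ge k\omega^2$ and $L(\beta,\theta)\le\hat L_{\mathcal A\cup S}+e$. We claim that $e\ge c_2\min(\|\Delta_{\mathcal M}\|^2,1)$.

It suffices to consider $e\le c_0/16$ and $\mathcal M\ne\emptyset$. Let $l=\lfloor e/\omega^2\rfloor+1$. Since $\omega\to0$, we may use (A.6) with $m=2l$ and $I=S\cup\mathcal M'$, for any $\mathcal M'\subset\mathcal M$ of size at most $l$. It gives $\|\Delta_{\mathcal M'}\|^2\le2C_3l\omega^2$.

Choose $C_1^2>2C_3$. Then $|\mathcal M'|=l$ is impossible, so $1\le|\mathcal M|<l$. In particular $e\ge\omega^2$. Taking $\mathcal M'=\mathcal M$ yields $\|\Delta_{\mathcal M}\|^2\le4C_3e$, which proves the claim.

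*Rounding.* For each $j\notin\mathcal A$ with $|\beta_j|<\omega$, independently replace $\beta_j$ by $\omega\operatorname{sign}\beta_j$ with probability $|\beta_j|/\omega$, and by zero otherwise. The resulting vector $\beta'$ has mean $\beta$ and the same active coordinates. Taking expectations over the rounding only, Taylor's formula and $\|X_j\|^2\le Cn$ give
$$
EL(\beta',\theta)\le L(\beta,\theta)+C\omega\sum_{j\notin\mathcal A}\min(|\beta_j|,\omega).
$$
Moreover,
$$
\omega^2E\|\beta'_{\mathcal A^c}\|_0=\omega\sum_{j\notin\mathcal A}\min(|\beta_j|,\omega).
$$
Apply the claim to $\beta'$ and average. ∎

*Proof of Part 1.* Work on the events of Lemmas 2, 3 and 5. If $R_0$ is large, every oracle minimizer is feasible, and every feasible $\beta$ has $\|\Delta\|\le2R$.

By (A.5), every oracle minimizer has $\mathcal M=\emptyset$, that is, $\|\Delta\|_\infty<C_1\omega$. Take $K$ so large that $\beta_{\min}/2\ge\max(a\lambda,C_1\omega)$. All oracle minimizers then have support $\mathcal A$ and the same objective value
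$$
Q_0=\hat L_{\mathcal A}+sP_\lambda(a\lambda).
$$

For a feasible $\beta$, let $\mathcal M_0=\{j\in\mathcal A:|\beta_j|<a\lambda\}$. On $\mathcal M_0$ we have $|\Delta_j|\ge\beta_{\min}/2$, so $\mathcal M_0\subset\mathcal M$. The penalty saved on $\mathcal A$ is at most
$$
a\lambda^2|\mathcal M_0|\le\frac{4a\|\Delta_{\mathcal M}\|^2}{K^2R^2}\le\frac{c_2}2\min(\|\Delta_{\mathcal M}\|^2,1)
$$
for large $K$. When $R=\infty$, the same final bound follows from $a\lambda^2|\mathcal M_0|\le\min(4a\|\Delta_{\mathcal M}\|^2/K^2,\,a/K)$.

For large $K$, condition (1) also gives $P_\lambda(x)\ge2C_2\omega\min(x,\omega)$. By (A.5),
$$
Q(\beta,\theta)-Q_0\ge\frac{c_2}2\min(\|\Delta_{\mathcal M}\|^2,1)+\frac12\sum_{j\notin\mathcal A}P_\lambda(|\beta_j|).
$$
So $Q_0$ is the minimum. Equality forces $\beta_{\mathcal A^c}=0$ and $\mathcal M=\emptyset$, and then $L(\beta,\theta)=\hat L_{\mathcal A}$.

*Proof of Parts 2 and 3.* By Part 1, it suffices to study the oracle $(\hat u,\hat\theta)$, with $d=s$. Here $\hat v=n\|\hat u\|^2/s$, so Lemma 3 with $t=\log n$ gives the upper bound.

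If $\hat u=0$, then $\hat\theta$ is the lexicographically first minimizer of $L(0,\cdot)$, which depends only on $\epsilon$. Stationarity requires $Z^T\psi=0$ at that point. This has conditional probability zero unless all the errors are equal. So $P(\hat u=0)\to0$.

For orthogonal $O$, replacing $Z$ by $ZO$ replaces $\hat u$ by $O^T\hat u$ and leaves $\hat\theta$ and the residuals unchanged. The event that the oracle is defined and $\hat u\ne0$ is invariant under this change. Given that event, $\hat u/\|\hat u\|$ is therefore uniform on the sphere and independent of all rotation-invariant statistics, including $(\epsilon,\hat\theta,\hat v)$. The left side of (2) is $\sqrt s$ times the inner product of this uniform vector with a fixed unit vector. Both parts follow. ∎

## Proof of Corollary 1

With probability tending to one, $\hat{\mathcal A}=\mathcal A$. Apply the preceding rotation argument to the $s+k$ columns of the refit. The ratio $(\check\beta_j-\beta_j^*)/\{\check m(\Sigma_{\mathcal A}^{-1})_{jj}\}^{1/2}$ is one coordinate of a spherical vector divided by the root mean square of $k$ orthogonal coordinates. It thus has the $t_k$ law, up to $o(1)$ in total variation. Finally, $(\Sigma_{\mathcal A}^{-1})_{jj}/[(X_{\mathcal A}^TX_{\mathcal A})^{-1}]_{jj}$ is $\chi^2_{n-s+1}$, so its ratio to $n-s$ tends to one. ∎

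## Proof of Theorem 2

Again it suffices to study the oracle, with $d=s$.

**The population equations.** At $\zeta_0=(\theta_0,0,0)$ the last two coordinates of $\Psi$ have linear parts $\tau ED$ and $qED-\tau E\psi^2$. So $J$ is block triangular there, and it is invertible by (C5). The map $\Psi$ is smooth up to $q=0$, because $\partial_qEf(\sqrt qG)=Ef''(\sqrt qG)/2$. Applying the inverse function theorem to a smooth extension gives $\zeta_\kappa$, with
$$
\tau_\kappa=\kappa/ED+O(\kappa^2),\qquad q_\kappa=v_0\kappa+O(\kappa^2).\tag{A.7}
$$
Fix a small $\rho>0$. On $\Xi=\{\|\theta-\theta_0\|\le\rho,\ 0\le\tau,q\le\rho\}$, the map $\Psi$ is then injective with Lipschitz inverse, $\nu>0$, and $\tau\sup|D|\le1/2$.

**Smoothness of the oracle.** Let $\mathcal H_0=\operatorname{diag}(ED\cdot I_s,\nabla_\theta^2E\ell)$, evaluated at $\theta_0$. Uniformly over $\|Z_1-Z\|_F\le1$ and $\|u\|+\|\theta-\theta_0\|\le\rho$,
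$$
\|\nabla^2L(u,\theta;Z_1)-\mathcal H_0\|\le C(\sqrt\rho+\sqrt{s/n})+o_P(1).\tag{A.8}
$$
At $(0,\theta_0)$ this follows from Bernstein's inequality and a net. At other points, at most $16\rho n$ coordinates of $Z_1u$ exceed $\sqrt\rho$ in size. The other rows change the Hessian by at most $C\sqrt\rho$. The exceptional rows change it by at most
$$
\frac Cn\max_{|I|\le16\rho n}\{|I|+(\|Z_I\|+1)^2\}\le C\{s/n+\rho\log(e/\rho)\},
$$
by a union bound over the row sets $I$. This proves (A.8).

A minimizer of $L(\cdot\,;Z_1)$ over $\|(u,\mu)\|\le R_1$ belongs to $\mathcal E_{C\sqrt n}$. Take $\rho$ small, and then $\kappa_0$ small. By (A.1) and (A.8), with probability tending to one, $Z$ is *good* in the following sense: $\|Z\|\le3\sqrt n$, and for every $Z_1$ within Frobenius distance one, this minimizer is unique, satisfies $\|u\|+\|\theta-\theta_0\|<\rho$, and has Hessian at least $cI$.

For fixed $\epsilon$, let $\mathcal O$ be the open unit neighborhood of the good set. The minimizer, now written $(u,\theta)$, is smooth on $\mathcal O$ by the implicit function theorem. Put
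$$
\chi=\{1-2\operatorname{dist}(Z,\text{good set})\}_+ .
$$
Then $\chi\to1$ and $\|\nabla\chi\|\to0$ in mean. Below, $O(\cdot)$ denotes a deterministic bound on $\mathcal O$. We write $A=O_2(b)$ if $E\chi^2A^2\le Cb^2$.

**Derivatives.** Let $r=\epsilon+Zu$. Let $\psi$, $\psi_\theta$ and $D=\operatorname{diag}(D_i)$ be the derivatives of $\ell$ at these residuals. Define
$$
B=(Z^TDZ)^{-1},\quad N=ZB,\quad H=ZBZ^T,\quad
\hat\tau=\operatorname{tr}B,\quad\hat q=\|u\|^2,\quad\gamma=Zu+\hat\tau\psi .
$$
The norms of $B$, $N$ and $H$ are $O(n^{-1})$, $O(n^{-1/2})$ and $O(1)$. Let $N_i$ be the $i$th row of $N$. For small $\kappa_0$, we have $\hat\zeta=(\theta,\hat\tau,\hat q)\in\Xi$. Also $r_i+\hat\tau\psi_i=\epsilon_i+\gamma_i$, so $r_i$ is a smooth function of $(\epsilon_i+\gamma_i,\hat\zeta)$.

A prime denotes differentiation with respect to $Z$. The equations $Z^T\psi=0$ and $\sum_i\nabla_\theta\ell(r_i;\theta)=0$ give
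$$
\begin{aligned}
u'[Y]&=-BY^T\psi-N^TDYu-N^T\psi_\theta\theta'[Y],\\
r'[Y]&=(I-HD)Yu-NY^T\psi-H\psi_\theta\theta'[Y].
\end{aligned}\tag{A.9}
$$
Differentiating these two estimating equations once or twice in unit directions gives a linear system with matrix $n\nabla^2L$ and right side $O(\sqrt n)$. For the second derivative, use that the entrywise product of two vectors has norm at most the product of their norms. Thus, in unit directions, $u'$, $\theta'$ and $u''$ are $O(n^{-1/2})$, while $r'=O(1)$ and $\|B'\|=O(n^{-1})$. Moreover,
$$
\hat\tau'[Y]=-2\operatorname{tr}(BN^TDY)-\sum_iD_i'[Y]\|N_i\|^2=O(n^{-1/2}).
$$
So $\hat\zeta'=O(n^{-1/2})$ and $\gamma'=O(1)$.

We repeatedly use three facts about traces. The map $Y\mapsto A_1YA_2$ has trace $\operatorname{tr}A_1\operatorname{tr}A_2$. The map $Y\mapsto A_1Y^TA_2$ has trace $\langle A_1,A_2\rangle$. The trace of a map of bounded rank is at most a constant times its norm. The last fact applies to every term that passes through $\hat\zeta'$.

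Call $f(\epsilon,\gamma,\zeta)$ *regular* if it and each of its derivatives in $(\gamma,\zeta)$ are bounded for $\zeta\in\Xi$. Write $f_i=f(\epsilon_i,\gamma_i,\hat\zeta)$. Viewed as a function of $r_i$, it has derivative $f_{r,i}=(1+\hat\tau D_i)f_{\gamma,i}$.

**Lemma 6.** *For regular $w$ and $f$,*
$$
\sum_iw_i\{(1+\hat\tau D_i)H_{ii}-\hat\tau\}=O_2(1),\tag{A.10}
$$
$$
\sum_iw_i\{(1+\hat\tau D_i)(1-D_iH_{ii})-1\}=O_2(1),\tag{A.11}
$$
$$
\sum_iw_i\{(1+\hat\tau D_i)^2\|N_i\|^2-\operatorname{tr}B^2\}=o_P(1),\tag{A.12}
$$
$$
\sum_i(\gamma_if_i-\hat qf_{\gamma,i})=\Lambda(fu^T)+O_2(1)=O_2(\sqrt n).\tag{A.13}
$$

*Proof.* For $x\in[0,1]$, define $N_x,H_x,\tau_x$ as above from $B_x=(Z^TDZ+nxI)^{-1}$. Let $\mathsf W=\operatorname{diag}(w)$ and $V=\mathsf WN_x$. Then $\|V\|_F=O(1)$. Up to a map of bounded rank and norm $O(n^{-1/2})$,
$$
V'[Y]=\mathsf W(I-H_xD)YB_x-\mathsf WN_xY^TDN_x+A\operatorname{diag}\{(I-HD)Yu-NY^T\psi\}N_x ,
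$$
where $A=\operatorname{diag}(w_r)-\mathsf WH_x\operatorname{diag}(\partial_rD_i)$ has norm $O(1)$.

The first two maps have norm $O(1/n)$ on a space of dimension $ns$. The third has norm $O(n^{-1/2})$ and rank at most $n$. Hence $\|\nabla V\|_F=O(1)$. By (T2) applied to $\chi V$, we get $\Lambda(V)=O_2(1)$.

The first map has trace $\tau_x\sum_iw_i(1-D_iH_{x,ii})$, and the second has trace $O(1)$. The third has trace
$$
\sum_i\big[\{(I-HD)A\}_{ii}(N_xu)_i-(NN_x^T)_{ii}(A^T\psi)_i\big]=O(1).
$$
Since $\langle Z,V\rangle=\sum_iw_iH_{x,ii}$, we obtain
$$
S_x:=\sum_iw_i\{(1+\tau_xD_i)H_{x,ii}-\tau_x\}=O_2(1),
$$
with a constant independent of $x$. At $x=0$ this is (A.10). Replacing $w_i$ by $-w_iD_i$ gives (A.11).

The second derivative of $S_x/n$ in $x$ is $O(1)$. A difference quotient with step $n^{-1/2}$ therefore shows that
$$
-n^{-1}\partial_xS_x|_{x=0}=\sum_iw_i\{(1+\hat\tau D_i)\|N_i\|^2-(1-D_iH_{ii})\operatorname{tr}B^2\}=o_P(1).
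$$
Replace $w_i$ by $w_i(1+\hat\tau D_i)$, and use (A.11) with $\operatorname{tr}B^2=O(1/n)$. This gives (A.12).

Now let $V=fu^T$. It has Frobenius norm $O(\sqrt n)$, and its derivative has norm $O(1)$ and rank at most $n+s$. So $\Lambda(V)=O_2(\sqrt n)$. By (A.9),
$$
\operatorname{div}V=-\hat\tau f^T\psi+\hat q\sum_if_{\gamma,i}(1+\hat\tau D_i)(1-D_iH_{ii})+O(1).
$$
The remainder consists of $-f^TDNu$, $-\psi^T\operatorname{diag}(f_r)Nu$ and terms of bounded rank. Since $\langle Z,V\rangle=f^T\gamma-\hat\tau f^T\psi$, equation (A.11) gives (A.13). ∎

**First-order limits.** For regular $w$, put $\bar w(\epsilon,\zeta)=E_Gw(\epsilon,\sqrt qG,\zeta)$. The regular function
$$
f(\epsilon,\gamma,\zeta)=\int_0^1E_G\,w_\gamma\big(\epsilon,\,x\gamma+\sqrt{q(1-x^2)}\,G,\,\zeta\big)\,dx
$$
satisfies $w-\bar w=\gamma f-qf_\gamma$. To check this, differentiate $E_Gw(\epsilon,x\gamma+\sqrt{q(1-x^2)}G,\zeta)$ in $x$.

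Regard $g$ as a function of $(\epsilon,\gamma,\zeta)$, with $\gamma$ in place of $\sqrt qG$. Its first three coordinates are regular. The fourth is $\gamma\psi-\tau\psi^2$, which is $\gamma\psi-q\psi_\gamma$ plus a regular function. So each coordinate of $g-\bar g$ has the form $\gamma f-qf_\gamma$ with $f$ regular.

The estimating equations say that coordinates 1, 2 and 4 of $\sum_ig_i$ vanish. Since $\sum_iD_iH_{ii}=s$, equation (A.10) with $w=D/(1+\tau D)$ shows that the third is $s+O_P(1)$. Therefore
$$
-\sqrt n\Big\{\Psi(\hat\zeta)-\frac sne_3\Big\}
=\frac1{\sqrt n}\sum_i(g_i-\bar g_i)+\frac1{\sqrt n}\sum_i\{\bar g(\epsilon_i,\hat\zeta)-\Psi(\hat\zeta)\}+o_P(1).\tag{A.14}
$$
The first sum is $O_P(1)$ by (A.13). The second is an i.i.d. empirical process over a bounded class that is Lipschitz in $\zeta\in\Xi$. It is thus tight and asymptotically equicontinuous. It follows that $\hat\zeta=\zeta_{s/n}+O_P(n^{-1/2})$.

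The same decomposition shows that $n^{-1}\sum_iw_i\to Ew$ in probability for every regular $w$. Here and below, population expectations are taken at $\zeta=\zeta_\kappa$ and $\gamma=\sqrt{q_\kappa}G$. Since $\|\gamma\|^2=O(n)$, smooth truncation extends this law of large numbers to functions $w_1+\gamma w_2$ with $w_1,w_2$ regular. It also extends (A.11) to such functions, with error $o_P(n)$.

Finally, $\hat\tau=\sum_iD_i\|N_i\|^2$. So (A.12) gives
$$
n\operatorname{tr}B^2\to\tau_\kappa/\nu\quad\text{in probability}.\tag{A.15}
$$

**Lemma 7.** *Let $f$ be regular, $\varphi=\gamma f-qf_\gamma$ and $S=n^{-1/2}\sum_i\varphi_i$. For any $\epsilon$-measurable variables $b_n$ with $|b_n|\le1$, and any real $x$,*
$$
E\big(b_n\chi e^{\mathrm ixS}\big)=E(b_n)e^{-x^2\Gamma/2}+o(1),\qquad
\Gamma=E\varphi^2+\frac{\tau_\kappa}{\nu}(E\varphi_\gamma\psi)^2 .
$$

*Proof.* Call the left side $\phi_n(x)$. Let a dot denote differentiation in the direction $V=fu^T$. By (A.13) and (T2),
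$$
\frac{d\phi_n}{dx}=-xE\big(b_n\chi e^{\mathrm ixS}\dot S/\sqrt n\big)+o(1),\tag{A.16}
$$
uniformly for bounded $x$.

Put $w=\varphi_\gamma$, so that $\|w\|=O(\sqrt n)$. The quantities $\nabla S$, $\dot u$ and $\dot{\hat\zeta}$ are $O(1)$. We have $\dot\gamma=\hat qf+Z\dot u+(\hat\tau\psi)^{\boldsymbol\cdot}$.

The identity $E_G\varphi(\epsilon,\sqrt qG,\zeta)=0$ holds for all $\zeta$. Differentiating it gives $E\varphi_\theta=0$, $E\varphi_\tau=0$ and $E\varphi_q=-Ew_\gamma/2$. Also $qE(wf)=E\varphi^2$, by integration by parts, and $\dot{\hat q}=2u^T\dot u$. Thus
$$
\frac{\dot S}{\sqrt n}=E\varphi^2+\frac1nw^T\{Z\dot u+(\hat\tau\psi)^{\boldsymbol\cdot}\}-u^T\dot u\,Ew_\gamma+o_P(1).\tag{A.17}
$$

Write $w^TZ\dot u=\Lambda(w\dot u^T)+\operatorname{div}(w\dot u^T)$. Since $(\dot u)'[Y]=u''[V,Y]+u'[V'[Y]]$, the divergence is the sum of three traces.

*(i) The map $Y\mapsto w'[Y]\dot u^T$.* By (A.9) and (A.11), its trace is
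$$
u^T\dot u\sum_iw_{\gamma,i}(1+\hat\tau D_i)(1-D_iH_{ii})+O(\sqrt n)=n\,u^T\dot u\,Ew_\gamma+o_P(n).
$$

*(ii) The map $v\mapsto u''[V,wv^T]$ on $\mathbb R^s$.* Hold the vector $w$ fixed, and let $\mathcal Jv=u'[wv^T]$. The required trace is the derivative of $\operatorname{tr}\mathcal J$ along $V$. By (A.9), $\mathcal J+(w^T\psi)B$ has rank at most three throughout $\mathcal O$. Its derivative therefore has rank at most six. By the bounds on $u''$ and $B'$, that derivative has norm $O(1)$ in unit directions. The required trace is thus
$$
-w^T(\hat\tau\psi)^{\boldsymbol\cdot}+O(\sqrt n).
$$

*(iii) The map $v\mapsto u'[V'[wv^T]]$ on $\mathbb R^s$.* By (A.9), up to a map in $v$ of bounded rank and norm $O(\sqrt n)$,
$$
V'[wv^T]=-(w^T\psi)\{f(Bv)^T+\operatorname{diag}(f_r)Nv\,u^T\}.
$$
Applying (A.9) again shows that the trace is
$$
(w^T\psi)\Big\{(f^T\psi)\operatorname{tr}B^2+\hat q\sum_iD_if_{r,i}\|N_i\|^2\Big\}+O(1).
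$$
We have $\psi_\gamma=D/(1+\tau D)$. By (A.12) and (A.15), this trace divided by $n$ converges to
$$
\frac{\tau_\kappa}\nu\,E(w\psi)\,E(f\psi+qf_\gamma\psi_\gamma)=\frac{\tau_\kappa}\nu\{E(w\psi)\}^2 .
$$
The last equality uses $w=f+\gamma f_\gamma-qf_{\gamma\gamma}$ and integration by parts.

Substituting the three traces in (A.17) gives
$$
\dot S/\sqrt n=\Gamma+n^{-1}\Lambda(w\dot u^T)+o_P(1).
$$
The remainders are bounded on $\mathcal O$, so they vanish in mean after multiplication by $\chi$. By (T2),
$$
E\{b_n\chi e^{\mathrm ixS}\Lambda(w\dot u^T)\}=O(\sqrt n),
$$
because $\|w\dot u^T\|_F=O(\sqrt n)$ and $\chi e^{\mathrm ixS}$ has bounded gradient. So (A.16) becomes $d\phi_n/dx=-x\Gamma\phi_n+o(1)$. Since $\phi_n(0)=Eb_n+o(1)$, the lemma follows. ∎

*Proof of Part 2.* By equicontinuity, we may replace $\hat\zeta$ by $\zeta_\kappa$ in the second sum of (A.14). That sum then depends only on $\epsilon$. Lemma 7 and the Cramér–Wold device show that the two sums have independent normal limits. Their covariances add up to
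$$
\operatorname{Var}(g)+(\tau_\kappa/\nu)\,mm^T,\qquad m=E(g_\gamma\psi).
$$

Implicit differentiation gives $\partial_\tau W=-\psi\,\partial_\gamma W$. As a function of $(\epsilon,W,\zeta)$, the vector $g$ involves $\tau$ explicitly only in its third coordinate. Hence $Je_3=\partial_\tau\Psi=-m+\nu e_3$, that is,
$$
J^{-1}m=-e_3+\nu J^{-1}e_3 .
$$
The term $-e_3$ does not affect the first two coordinates. The delta method applied to (A.14) therefore gives the covariance $\mathcal V_\kappa$.

*Proof of Parts 1 and 3.* If $\kappa>0$, then $\hat v=n\hat q/s\to v_\kappa$. Theorem 1 gives normality and independence.

If $\kappa=0$, then (A.1) gives consistency. The score at $(0,\theta_0)$ has norm $O_P(\sqrt{s/n})$. With $\psi_0=\psi(0,\theta_0)$, equation (A.8) yields
$$
u=-\frac{Z^T\psi_0}{n\,ED}+o_P(\sqrt{s/n}).
$$
Let $T=\|Z^T\psi_0\|/\|\psi_0\|$. On the event $\psi_0\ne0$, whose probability tends to one, $T^2$ is $\chi_s^2$ given $\epsilon$. Moreover, $\sqrt n\|u\|=\sqrt{v_0}\,T+o_P(\sqrt s)$.

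The direction of $u$ is uniform and independent of $(\epsilon,T)$. Hence, up to $o(1)$ in total variation, $Tu/\|u\|$ is standard Gaussian and independent of $\epsilon$. A fixed unit contrast of $u/\|u\|$ is $O_P(s^{-1/2})$, so Part 1 follows. At $\kappa=0$ we have $\Gamma=0$ in Lemma 7. The leading term of $\hat\theta-\theta_{s/n}$ then depends only on $\epsilon$, which gives independence.

Finally, suppose that the error law is symmetric. Uniqueness forces $\mu_\kappa=\mu_0$ to be its center. Under $(\epsilon-\mu_0,G)\mapsto-(\epsilon-\mu_0,G)$, the first coordinate of $g$ is odd and the others are even. So the first rows and columns of $J$ and $\Omega$ vanish off the diagonal, and $\mathcal V_\kappa$ is diagonal. ∎

## Proof of Corollary 2

By equivariance, take $\epsilon\sim N(0,1)$, and write $x=\sigma^2$. The point $\theta_0=(0,1)$ is the unique minimizer of $E\ell$, because the DPD is a divergence. At $\mu=0$, Gaussian integration gives $ED>0$ and
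$$
\partial_x^2E\ell\big|_{x=1}=\frac{2+\alpha^2}{4(1+\alpha)^{5/2}},\qquad
\frac{E\psi^2}{ED}=x^{-1-\alpha/2}\Big(\frac{x+\alpha}{x+2\alpha}\Big)^{3/2}.
$$
The mixed derivative of $E\ell$ vanishes by symmetry, so (C5) holds and $\mu_\kappa=0$.

Expand the second coordinate of $\Psi(\zeta_\kappa)=\kappa e_3$ in $(\tau,q)$, and use (A.7). This gives
$$
0=\partial_xE\ell+\frac q2\,\partial_xED-\frac\tau2\,\partial_xE\psi^2+O(\kappa^2)
=\partial_xE\ell-\frac\kappa2\,\partial_x\frac{E\psi^2}{ED}+O(\kappa^2).
$$
Hence, at $\kappa=0$,
$$
\frac{dx}{d\kappa}=\frac{\partial_x(E\psi^2/ED)}{2\,\partial_x^2E\ell}\bigg|_{x=1}=-b_\alpha .
$$
For $s=o(n)$, the shift $\sqrt n(\sigma_{s/n}^2-\sigma_0^2)$ therefore equals $-b_\alpha\sigma_0^2(s/\sqrt n)\{1+o(1)\}$. Part 2 of Theorem 2 completes the proof. ∎
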